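\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathbf{Var}\,}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Reduction principle for functionals of isotropic vector Gaussian fields with oscillating and irregular covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

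\begin{abstract}
A reduction principle is proved for long-range dependent integral functionals of isotropic vector Gaussian fields on $\R^d$. The covariances of the components are only required to tend to zero. The components are independent or, for $d\ge2$, cross-correlated with a uniformly non-singular coherence matrix. A Hermite term makes all coordinatewise higher terms negligible provided none of its degrees is exceptional. The exceptional degrees are $1$ for $d\ge3$, $1$ and $3$ for $d=2$, and the odd numbers for $d=1$. They are allowed for components with eventually non-negative covariances. Examples show that the list of exceptions is exact and that some functionals admit no finite reduction.
\end{abstract}

\section{Introduction}\label{sec1}

Volumes of excursion sets, like many other statistics of spatial data, are integrals of a non-linear function of a Gaussian field over a large window (see \citealt{IL}). For $\chi^2$, Student and Fisher--Snedecor models the Gaussian field is vector-valued, and its components may have quite different dependence properties.

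Under weak dependence such integrals obey the central limit theorem of \citet{BM}. Under long-range dependence, non-Gaussian limits were obtained by \citet{T75} and \citet{DM}. Their results rest on the reduction principle, which replaces the function by the leading term of its Hermite expansion. Vector versions with a common memory parameter are due to \citet{Ar} and \citet{Ma} in discrete settings and to \citet{LO} for isotropic fields.

\citet{OO18} considered $m$ independent components with covariances $\|x\|^{-\alpha_j}L_j(\|x\|)$, where the $L_j$ vary slowly. Their Theorem~2 reduces the functional to the terms at the Hermite rank, under a restriction on the exponents $\alpha_j$. \citet{OO20} showed that without this restriction one should keep the terms whose degrees $v_j$ minimise $\sum_j\alpha_jv_j$, provided the minimum is less than $d$. Both papers use positivity and regular variation of the covariances. The first one leaves cyclic long-range dependence, such as that of Bessel fields, as an open problem.

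For scalar fields there are reduction theorems without regular variation. Proposition~4 of \citet{MN} assumes that the Hermite rank $\kappa$ is even and that the covariance $B$ belongs to some $L_p$. Proposition~11 of \citet{LMNP} treats separable covariances under hypotheses that include $B^\kappa\ge0$. Such sign conditions appear because the variance of a Hermite term is an integral of a product of covariances. If this product changes sign, cancellations can make the term smaller than the higher ones. Odd ranks $\kappa\ge3$ are also excluded from the spectral central limit theorem of \citet{MN}. For monochromatic random waves, odd Hermite terms were analysed by \citet{GMT} and \citet{Gr}. Spectral criteria for the positivity of variances in the vector case were given by \citet{Ga}.

The main result of this paper is a reduction principle in which the covariances of the components need only tend to zero. They may change sign, vary irregularly and belong to no $L_p$ with $p<\infty$. For $d\ge2$ the components may also be cross-correlated, as long as their coherence matrix is uniformly non-singular. The functional is assumed to be long-range dependent, that is, its variance grows faster than the volume of the window. We show that for $d\ge 2$ isotropy rules out harmful cancellations in all degrees except $1$ and, in the plane, $3$. In particular, the classical scalar reduction principle holds for every rank $\kappa\ge2$ if $d\ge3$, and for every $\kappa\notin\{1,3\}$ if $d=2$. These exceptions cannot be removed. The case of regularly varying covariances follows as a corollary.

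The proof compares an odd power of an isotropic covariance with functions that are both non-negative and positive definite. The comparison is made between spectral measures, so it is preserved under products over the components. We borrow the description of variances by convolutions of spherical measures from \citet{GMT}, and the use of tensor powers of the matrix spectral measure from \citet{Ga}. The new ingredients are the comparison results, Lemmas~\ref{lem3} and~\ref{lem4}, and the treatment of the infinite Hermite tail for cross-correlated components.

Section~\ref{sec2} fixes the notation. Section~\ref{sec3} states the assumption on the field and proves the auxiliary results. The reduction principle is proved in Section~\ref{sec4}. Applications and sharpness examples are given in Section~\ref{sec5}, and open problems in Section~\ref{sec6}.

\section{Preliminaries}\label{sec2}

Throughout, $T\subset\R^d$ is a bounded Borel set with Lebesgue measure $|T|$. We fix such a set $\Delta$ with non-empty interior and put $\Delta(r)=r\Delta$. Positive constants $C,c$ may change from line to line. They may depend on the field, on $\Delta$ and on the function $G$ below, but not on $x$, $T$ or $r$. We write $f\asymp g$ if $cg\le f\le Cg$.

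Let $\sigma_s$ and $U_s$ be the uniform probability measures on the sphere and on the ball of radius $s$ centred at the origin. The Fourier transform of $\sigma_s$ is $Y_d(s\|x\|)$, where $Y_d(z)=\Gamma(d/2)(2/z)^{d/2-1}J_{d/2-1}(z)$. One has $|Y_d|\le1$ and
\begin{equation}\label{Y}
Y_d(z)\ge 1/2\quad(0\le z\le1),\qquad |Y_d(z)|\le C(1+z)^{-(d-1)/2}\quad(z\ge0).
\end{equation}
For $d\ge2$, the law of cosines shows that $\sigma_a*\sigma_b$ has the density $h_{a,b}(\|\lambda\|)$, where
\begin{equation}\label{h}
h_{a,b}(t)=c_d\,\frac{\big[(t^2-(a-b)^2)((a+b)^2-t^2)\big]^{(d-3)/2}}{(abt)^{d-2}},\qquad |a-b|<t<a+b,
\end{equation}
and $h_{a,b}(t)=0$ otherwise. Here $c_3=1/(8\pi)$.

Denote by $\cP$ the class of real continuous positive definite functions on $\R^d$. It is closed under products, and $|f|\le f(0)$ for $f\in\cP$. We write $f\preceq g$ if $g-f\in\cP$. For $f,g\in\cP$ this means that the spectral measure of $f$ does not exceed that of $g$. Such relations between elements of $\cP$ can be multiplied. Put
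\[
D_T(f)=\int_T\int_Tf(x-y)\,dx\,dy .
\]
Then $D_T(f)\le|T|\int|f|$, and \emph{each} of the relations $f\le g$ and $f\preceq g$ implies $D_T(f)\le D_T(g)$. If $f\in\cP$ has the spectral measure $\nu$ and $\cK(\lambda)=\int_\Delta e^{i\langle\lambda,x\rangle}dx$, then
\begin{equation}\label{D}
D_{\Delta(r)}(f)=r^d\int_{\R^d}f(x)\,|\Delta\cap(\Delta+x/r)|\,dx=r^{2d}\int_{\R^d}|\cK(r\lambda)|^2\nu(d\lambda).
\end{equation}
By Fatou's lemma, $r^{-d}D_{\Delta(r)}(f)\to\infty$ if $f$ is non-integrable and non-negative outside a ball.

For $v\in\{0,1,\dots\}^m$ put $|v|=\sum_jv_j$, $v!=\prod_jv_j!$ and $e_v(w)=\prod_jH_{v_j}(w_j)$, where $H_k$ are the Hermite polynomials. Let $N_q=\{v:|v|=q\}$, and let $\mathbf i_j$ be the $j$th coordinate vector. We write $v\ge w$ if $v_j\ge w_j$ for all $j$, and $v>w$ if in addition $v\ne w$. By the lemma of \citet{Di}, every set of indices has finitely many minimal elements.

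Let $G\ne0$ be a centred square integrable function with respect to the standard Gaussian measure on $\R^m$. Then
\[
G=\sum_{v\in\cS}\frac{C_v}{v!}\,e_v,\qquad \sum_{v\in\cS}\frac{C_v^2}{v!}<\infty,\qquad \cS=\{v:C_v\neq0\}.
\]
The Hermite rank of $G$ is $\kappa=\min_{v\in\cS}|v|$. For a field $\bm\eta$ as in the next section and $\cA\subset\cS$, put
\[
K_T=\int_TG(\bm\eta(x))\,dx,\qquad K_{T,\cA}=\sum_{v\in\cA}\frac{C_v}{v!}\int_Te_v(\bm\eta(x))\,dx .
\]
For $T=\Delta(r)$ we write $K_r$ and $K_{r,\cA}$.

\section{Assumptions and auxiliary results}\label{sec3}

Let $\bm\eta(x)=[\eta_1(x),\dots,\eta_m(x)]'$, $x\in\R^d$, be a measurable, mean square continuous, centred Gaussian field whose covariance matrix $\tilde B(x)=\mathbf E\,\bm\eta(y+x)\bm\eta(y)'$ depends only on $\|x\|$. Then $\tilde B(x)$ is symmetric. The scalar spectral representation and polarisation give
\[
\tilde B(x)=\int_{[0,\infty)}Y_d(s\|x\|)\,\tilde\Phi(ds),
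\]
where the measure $\tilde\Phi$ takes values in real non-negative definite matrices. Put $B_j=\tilde B_{jj}$, $\Phi_j=\tilde\Phi_{jj}$, $\Phi_j(s)=\Phi_j([0,s])$, and
\[
B^v=\prod_{j=1}^mB_j^{v_j},\qquad \Phi^{\otimes v}=\Phi_1^{\otimes v_1}\otimes\dots\otimes\Phi_m^{\otimes v_m}.
\]

\begin{assumption}\label{A}
$\tilde B(0)=\mathcal I$, and $B_j(x)\to0$ as $\|x\|\to\infty$ for all $j$. Either the components are independent, or $d\ge2$ and there is $c_0>0$ such that
\begin{equation}\label{coh}
\tilde\Phi(A)\ge c_0\diag\big(\Phi_1(A),\dots,\Phi_m(A)\big)
\end{equation}
in the sense of quadratic forms, for all Borel sets $A$.
\end{assumption}

Independent components satisfy \eqref{coh} with $c_0=1$. For $m=2$, condition \eqref{coh} says that the modulus of the coherence is at most $1-c_0$. Since $B_j\to0$, the measures $\Phi_j$ have no atom at zero. For $d\ge2$ this is the only restriction on these probability measures.

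\begin{lemma}\label{lem1}
For each $\gamma>d$ there is a radial function $\psi\in\cP$ such that $\psi(x)\asymp(1+\|x\|)^{-\gamma}$ and, for all $b>0$, the spectral measure of $\psi(b\,\cdot)$ lies between $cU_{b/2}$ and $CU_b$.
\end{lemma}

\begin{proof}
The function $\omega(x)=(1+\|x\|^2)^{-\gamma/2}$ is an integrable mixture of Gaussian functions, so its spectral density is continuous and strictly positive. Let $\varphi$ be smooth, radial, positive for $\|\lambda\|<1/2$ and zero elsewhere. Put $\psi=\omega*\hat\varphi^{\,2}$. As $\hat\varphi^{\,2}$ is non-negative and rapidly decreasing, $\psi\asymp\omega$. Up to a constant factor, the spectral density of $\psi$ is that of $\omega$ multiplied by $\varphi*\varphi$. This proves the claim for $b=1$, and scaling gives the rest.
\end{proof}

\begin{lemma}\label{lem2}
Let $d\ge2$, $k\ge3$ and $\rho=1+1/(8k)$. If $s_1,\dots,s_k\in[b,\rho b]$, then $\sigma_{s_1}*\dots*\sigma_{s_k}\ge cU_{b/4}$, where $c$ depends only on $d$ and $k$.
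\end{lemma}

\begin{proof}
We may take $b=1$. Let $\theta_i$ be independent with the law $\sigma_1$, and put $Z=s_3\theta_3+\dots+s_k\theta_k$. A sum of $k-2$ unit vectors can have length one. Hence the event $\|\theta_3+\dots+\theta_k\|\in[7/8,9/8]$ has positive probability. On this event $\|Z\|\in[3/4,5/4]$, so $\|\lambda-Z\|\in[1/2,3/2]$ for $\|\lambda\|\le1/4$. By \eqref{h}, $h_{s_1,s_2}\ge c$ on $[1/2,3/2]$. It remains to note that the convolution has the density $\mathbf E\,h_{s_1,s_2}(\|\lambda-Z\|)$.
\end{proof}

In the next two lemmas $B(x)=\int Y_d(s\|x\|)\Phi(ds)$, where $\Phi$ is an arbitrary probability measure on $(0,\infty)$.

\begin{lemma}\label{lem3}
If $k$ is an integer and $k(d-1)>2d$, then there is $\Psi\in\cP$ such that
\[
B^k\preceq\Psi\preceq CB^k\qquad\text{and}\qquad |B(x)|^k+\Phi(1/\|x\|)^k\le\Psi(x),\quad x\in\R^d.
\]
\end{lemma}

\begin{proof}
The condition on $k$ implies $d\ge2$ and $k\ge3$. Put
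\[
\Lambda(x)=\int_{s\|x\|>1}(s\|x\|)^{-(d-1)/2}\,\Phi(ds).
\]
By \eqref{Y}, $B(x)\ge\frac12\Phi(1/\|x\|)-C\Lambda(x)$. Thus the negative part of $B$ is at most $C\Lambda$, which gives $|B|^k\le B^k+C\Lambda^k$. Also, $\Phi(1/\|x\|)\le2|B(x)|+C\Lambda(x)$. Therefore, for some $C_1\ge1$,
\begin{equation}\label{neg}
|B(x)|^k+\Phi(1/\|x\|)^k\le C_1B^k(x)+C\Lambda^k(x).
\end{equation}

Choose $\gamma\in(d,k(d-1)/2)$, and take $\psi$ and $\rho$ from Lemmas~\ref{lem1} and~\ref{lem2}. For $n\in\mathbb Z$ let $p_n=\Phi([\rho^n,\rho^{n+1}))$ and $t_n=\rho^n\|x\|$. Put $\beta=(d-1)/2-\gamma/k>0$. H\"older's inequality, with all sums taken over $\{n:t_n>1/\rho\}$, gives
\[
\Lambda^k(x)\le\Big(\sum p_nt_n^{-(d-1)/2}\Big)^k\le\Big(\sum p_n^kt_n^{-\gamma}\Big)\Big(\sum t_n^{-\beta k/(k-1)}\Big)^{k-1}.
\]
The last sum is geometric and is bounded uniformly in $x$. Hence
\begin{equation}\label{theta}
\Lambda^k\le C\Theta,\qquad\text{where}\quad\Theta(x)=\sum_{n\in\mathbb Z}p_n^k\,\psi(\rho^nx/4)\in\cP .
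\end{equation}

Let $\mu=\int\sigma_s\Phi(ds)$ be the spectral measure of $B$, and let $\mu_n$ be its restriction to the shell $\rho^n\le\|\lambda\|<\rho^{n+1}$. By Lemma~\ref{lem2},
\[
\mu^{*k}\ge\sum_n\mu_n^{*k}\ge c\sum_np_n^k\,U_{\rho^n/4}.
\]
So $\Theta\preceq CB^k$ by Lemma~\ref{lem1}. By \eqref{neg} and \eqref{theta}, the function $\Psi=C_1B^k+C_2\Theta$ has the required properties if $C_2$ is large.
\end{proof}

Lemma~\ref{lem3} is false for $d=k=3$. Indeed, the cube of $\sin\|x\|/\|x\|$ has a bounded spectral density but is not integrable. In this case we smooth the smallest of the three frequencies, so that the other two form a square.

\begin{lemma}\label{lem4}
If $d=3$, then there are $\Psi^+,\Psi^-\in\cP$ such that
\[
B^3\preceq\Psi^+,\qquad 0\le\Psi^+\le\Psi^-,\qquad \Psi^-\preceq CB^3 .
\]
\end{lemma}

\begin{proof}
We first show that, for $a,b\ge s>0$,
\begin{equation}\label{three}
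\tfrac13\,\sigma_a*\sigma_b*U_{s/2}\le\sigma_a*\sigma_b*\sigma_s\le22\,\sigma_a*\sigma_b*U_{4s}.
\end{equation}
In $\R^3$, the convolution of $\sigma_z$ with a radial density $f(\|\lambda\|)$ equals
\begin{equation}\label{conv}
\frac1{2zt}\int_{|t-z|}^{t+z}yf(y)\,dy\qquad\text{at }\|\lambda\|=t .
\end{equation}
Hence the density of $\sigma_b*U_{s/2}$ vanishes unless $|t-b|<s/2$, and there it is at most $3/(8\pi bst)=3h_{b,s}(t)$. This gives the first inequality in \eqref{three}.

Let $J=[|a-b|,a+b]$ and fix $t>0$. By \eqref{h} and \eqref{conv}, the density of $\sigma_a*\sigma_b*\sigma_z$ equals
\[
\frac{\ell(z)}{16\pi abzt},\qquad \ell(z)=\big|\{y\in J:|t-y|\le z\le t+y\}\big|\le2\min(t,z).
\]
As $U_{4s}=\frac3{64s^3}\int_0^{4s}z^2\sigma_z\,dz$, the second inequality will follow from
\begin{equation}\label{ell}
\int_0^{4s}z\ell(z)\,dz\ge s^2\ell(s).
\end{equation}
If $\ell(s)>0$, there is $y_0\in J$ with $|t-y_0|\le s$. The length of $J$ is at least $2s$, so $y_0$ lies in a subinterval of $J$ of length $2s$. Each point $y$ of the upper half of this subinterval satisfies $y\ge s$ and $|t-y|\le3s$. For such $y$,
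\[
\int_{|t-y|}^{\min(t+y,4s)}z\,dz\ge\tfrac12\min(4ty,7s^2)\ge2s\min(t,s)\ge s\,\ell(s).
\]
Integrating over this upper half and using Fubini's theorem, we get \eqref{ell}.

Now let $s(\tau)$, $0<\tau<1$, be the non-decreasing quantile function of $\Phi$. Put $Q_\tau(x)=\int_\tau^1Y_3(s(y)\|x\|)\,dy$. Since $Q_0=B$ and $Q_1=0$,
\[
B^3(x)=3\int_0^1Y_3(s(\tau)\|x\|)\,Q_\tau^2(x)\,d\tau .
\]
Take $\psi$ from Lemma~\ref{lem1} with $\gamma=4$, and define
\[
\Psi_A(x)=\int_0^1\psi(As(\tau)x)\,Q_\tau^2(x)\,d\tau,\qquad A>0 .
\]
The spectral measure of $Q_\tau^2$ is a mixture of measures $\sigma_a*\sigma_b$ with $a,b\ge s(\tau)$. So \eqref{three} and Lemma~\ref{lem1} give $B^3\preceq C\Psi_8$ and $\Psi_{1/2}\preceq CB^3$. Finally, $0\le\psi(8x)\le C\psi(x/2)$ implies $0\le\Psi_8\le C\Psi_{1/2}$. Suitable multiples of $\Psi_8$ and $\Psi_{1/2}$ serve as $\Psi^+$ and $\Psi^-$.
\end{proof}

The last lemma compares a cross-correlated field with one that has independent components. For $s\in(0,\infty)^q$ put
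\[
W_T(s)=D_T\Big(\prod_{i=1}^qY_d(s_i\|\cdot\|)\Big).
\]
This function is non-negative and symmetric, and $\int W_T\,d\Phi^{\otimes v}=D_T(B^v)$ for $v\in N_q$.

\begin{lemma}\label{lem5}
Let Assumption~{\rm\ref{A}} hold and $\cA\subset\cS$. There are measures $\pi_q$ on $(0,\infty)^q$, of total mass $\sum_{v\in\cA\cap N_q}C_v^2/v!$, such that $\Var K_{T,\cA}=\sum_q\int W_T\,d\pi_q$. For every symmetric Borel function $W\ge0$,
\begin{equation}\label{cmp}
c_0^q\sum_{v\in\cA\cap N_q}\frac{C_v^2}{v!}\int W\,d\Phi^{\otimes v}\le\int W\,d\pi_q\le m^q\sum_{v\in\cA\cap N_q}\frac{C_v^2}{v!}\int W\,d\Phi^{\otimes v}.
\end{equation}
For independent components the factors $c_0^q$ and $m^q$ can be omitted. In particular, for each fixed $u\in\cA$,
\begin{equation}\label{low}
\Var K_{T,\{u\}}\asymp D_T(B^u)\le C\,\Var K_{T,\cA}.
\end{equation}
\end{lemma}

\begin{proof}
Define a symmetric tensor $\mathbf c\in(\R^m)^{\otimes q}$ as follows. If each $j$ occurs $v_j$ times among $j_1,\dots,j_q$, then $\mathbf c_{j_1\dots j_q}=C_v$ for $v\in\cA$, and $\mathbf c_{j_1\dots j_q}=0$ otherwise. As $\tilde B(0)=\mathcal I$, we can write in terms of Wick products
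\[
\sum_{v\in\cA\cap N_q}\frac{C_v}{v!}e_v(\bm\eta(x))=\frac1{q!}\sum_{j_1,\dots,j_q}\mathbf c_{j_1\dots j_q}:\!\eta_{j_1}(x)\cdots\eta_{j_q}(x)\!:.
\]
By Wick's formula (see \citealt{Ja}, Chapter~3), these fields are uncorrelated for different $q$ and have the covariances $\langle\mathbf c,\tilde B(x)^{\otimes q}\mathbf c\rangle/q!$. So we take
\[
\pi_q(ds)=\frac1{q!}\big\langle\mathbf c,\big(\tilde\Phi(ds_1)\otimes\dots\otimes\tilde\Phi(ds_q)\big)\mathbf c\big\rangle ,
\]
whose total mass is $\langle\mathbf c,\mathbf c\rangle/q!$. Let $\phi$ be the density of $\tilde\Phi$ with respect to its trace. By \eqref{coh} and the Cauchy--Schwarz inequality, $c_0\diag\phi\le\phi\le m\diag\phi$ almost everywhere. Tensor products preserve inequalities between non-negative definite matrices. Each $v\in N_q$ corresponds to $q!/v!$ sequences $j_1,\dots,j_q$, and \eqref{cmp} follows.
\end{proof}

\section{Main result}\label{sec4}

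Introduce the sets of exceptional degrees
\[
E_d=\{k\ge1\text{ odd}:k(d-1)<2d\},\qquad E_d^*=\{k\ge1\text{ odd}:k(d-1)\le2d\}.
\]
Thus $E_1$ consists of all odd numbers, $E_2=\{1,3\}$, and $E_d=\{1\}$ for $d\ge3$. The two sets differ only for $d=3$, where $E_3^*=\{1,3\}$.

\begin{definition}
An index $u$ is \emph{regular} if $B_j$ is non-negative outside a ball for every $j$ with $u_j\in E_d$. It is \emph{strongly regular} if the same holds with $E_d^*$ in place of $E_d$.
\end{definition}

An index with no coordinate in $E_d$ is regular for every field.

\begin{definition}\label{red}
An index $v\in\cS$ is \emph{redundant} if $v>w$, where $w$ is a regular index from $\cS$ or a convex combination of strongly regular indices from $\cS$. The set of indices in $\cS$ that are not redundant is denoted by $\cR$.
\end{definition}

The set $\cR$ is finite if all minimal elements of $\cS$ are regular, since it then consists of minimal elements. It is also finite if $\cS$ contains a regular index $k_j\mathbf i_j$ for each $j$, since then $v_j\le k_j$ for all $v\in\cR$.

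\begin{theorem}\label{main}
Let Assumption~{\rm\ref{A}} hold. For every $\eps>0$ there is $C_\eps$ such that, for all bounded Borel sets $T$,
\begin{equation}\label{mainineq}
\Var(K_T-K_{T,\cR})\le\eps\,\Var K_T+C_\eps|T|.
\end{equation}
Consequently, if
\begin{equation}\label{lrd}
r^{-d}\,\Var K_r\to\infty,\qquad r\to\infty,
\end{equation}
then $\Var(K_r-K_{r,\cR})=o(\Var K_r)$ and
\[
\frac{K_r}{\sqrt{\Var K_r}}-\frac{K_{r,\cR}}{\sqrt{\Var K_{r,\cR}}}\longrightarrow0\quad\text{in mean square}.
\]
In particular, under \eqref{lrd}, if one of these two ratios converges in distribution, the other converges to the same limit.
\end{theorem}

\begin{proof}
\emph{Step 1.} Let $u$ be regular. We claim that there are $\Psi_u^\pm\in\cP$ with
\begin{equation}\label{sand}
B^u\preceq\Psi_u^+,\qquad\Psi_u^-\preceq CB^u,\qquad0\le\Psi_u^+\le\Psi_u^-\ \text{ outside a ball}.
\end{equation}
If $u$ is strongly regular, we can also ensure that $|B^u|\le\Psi_u^-$ outside a ball.

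All these relations are preserved under products, so it suffices to treat one factor $B_j^{u_j}$. If $u_j$ is even, or $B_j$ is non-negative outside a ball, take both functions equal to $B_j^{u_j}$. If $u_j(d-1)>2d$, take both equal to the function $\Psi$ of Lemma~\ref{lem3}. The only remaining case is $d=u_j=3$. It does not arise for strongly regular $u$, and it is covered by Lemma~\ref{lem4}.

For regular $u\in\cS$, relations \eqref{sand} and \eqref{low} give
\begin{equation}\label{psivar}
D_T(\Psi_u^-)\le C\,\Var K_T .
\end{equation}

\emph{Step 2.} Fix a redundant index $v$ and $\eps>0$. We show that, for all $T$ and all $f\in\cP$,
\begin{equation}\label{key}
D_T(B^vf)\le f(0)\big(\eps\,\Var K_T+C_\eps|T|\big),
\end{equation}
where $C_\eps$ does not depend on $f$.

Suppose first that $v>u$ for a regular $u\in\cS$. As $B^{v-u}f\in\cP$, we have $B^vf\preceq\Psi_u^+B^{v-u}f$. Let $\delta>0$. Since $B^{v-u}\to0$ at infinity and all functions involved are bounded, there is $R=R(\delta)$ such that, pointwise,
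\[
\Psi_u^+B^{v-u}f\le f(0)\big(\delta\,\Psi_u^-+C_\delta\mathbf 1_{\{\|x\|\le R\}}\big).
\]
Applying $D_T$, using \eqref{psivar} and taking $\delta$ small, we obtain \eqref{key}.

Suppose now that $v>w=\sum_{u\in\mathcal U}a_uu$. Here $\mathcal U\subset\cS$ is a finite set of strongly regular indices, $a_u>0$ and $\sum a_u=1$. Outside a ball,
\[
|B^v|=\prod_j|B_j|^{v_j-w_j}\prod_{u\in\mathcal U}|B^u|^{a_u}\le\prod_j|B_j|^{v_j-w_j}\sum_{u\in\mathcal U}\Psi_u^- .
\]
The product over $j$ tends to zero at infinity. Hence, for a suitable $R=R(\delta)$,
\[
B^vf\le f(0)\Big(\delta\sum_{u\in\mathcal U}\Psi_u^-+\mathbf 1_{\{\|x\|\le R\}}C_\delta\Big),
\]
and \eqref{key} follows as before.

\emph{Step 3.} The set $\cA=\cS\setminus\cR$ has finitely many minimal elements, so \eqref{key} holds for all of them with the same $C_\eps$. For each $v\in\cA$ choose a minimal element $\bar v\le v$ of $\cA$. If the components are independent, Lemma~\ref{lem5} gives
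\[
\Var K_{T,\cA}=\sum_{v\in\cA}\frac{C_v^2}{v!}D_T(B^{\bar v}B^{v-\bar v})\le\Big(\sum_{v\in\cS}\frac{C_v^2}{v!}\Big)\big(\eps\,\Var K_T+C_\eps|T|\big).
\]
As $\eps$ is arbitrary, this proves \eqref{mainineq} in the independent case.

\emph{Step 4.} Let $d\ge2$ and let \eqref{coh} hold. Now the factor $m^q$ in \eqref{cmp} has to be compensated. Choose $s_0>0$ with $\Phi_j(s_0)\le1/(2m)$ for all $j$. Let $\Omega_q$ be the set of $s\in(0,\infty)^q$ that have at most four coordinates greater than $s_0$. Since $5(d-1)/2>d$, it follows from \eqref{Y} that
\[
W_T(s)\le C|T|\int_{\R^d}(1+s_0\|x\|)^{-5(d-1)/2}dx\le C|T|,\qquad s\notin\Omega_q,
\]
uniformly in $q$. The total masses of the measures $\pi_q$ of Lemma~\ref{lem5} are summable. Applying \eqref{cmp} to $W=W_T\mathbf 1_{\Omega_q}$, we therefore get
\begin{equation}\label{split}
\Var K_{T,\cA}\le C|T|+\sum_{v\in\cA}\frac{C_v^2}{v!}\,m^{|v|}\int_{\Omega_{|v|}}W_T\,d\Phi^{\otimes v}.
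\end{equation}

Fix $v\in\cA$ and put $n=|v|-|\bar v|$. By symmetry, $\Phi^{\otimes v}$ in \eqref{split} can be replaced by $\Phi^{\otimes\bar v}\otimes\Phi^{\otimes(v-\bar v)}$. If $s\in\Omega_{|v|}$, its last $n$ coordinates form a point of $\Omega_n$. As $W_T\ge0$, the integral in \eqref{split} is at most $D_T(B^{\bar v}f_v)$, where
\[
f_v(x)=\int_{\Omega_n}\prod_{i=1}^nY_d(s_i\|x\|)\,\Phi^{\otimes(v-\bar v)}(ds)\in\cP
\]
and $f_v=1$ if $n=0$. There are at most $2^n$ choices for the set of coordinates greater than $s_0$. Hence $f_v(0)\le2^n(2m)^{4-n}$, a bound which is trivial for $n\le4$. Thus
\[
m^{|v|}f_v(0)\le m^{|\bar v|}(2m)^4\le C
\]
uniformly in $v\in\cA$. Now \eqref{key}, applied to $\bar v$ and $f_v$, and \eqref{split} give \eqref{mainineq}.

Finally, \eqref{mainineq} and \eqref{lrd} imply $\Var(K_r-K_{r,\cR})=o(\Var K_r)$. The triangle inequality then gives $\Var K_{r,\cR}\sim\Var K_r$ and the remaining assertions.
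\end{proof}

\begin{remark}
Suppose that some redundant index $v$ has no coordinate in $E_d$. Then $\Psi_v^-$ can be chosen non-negative everywhere, and it is positive at zero. By \eqref{D}, \eqref{low} and \eqref{sand}, $\Var(K_r-K_{r,\cR})\ge cr^d$ for large $r$. In this case \eqref{lrd} is also necessary for $\Var(K_r-K_{r,\cR})=o(\Var K_r)$.
\end{remark}

\section{Examples and applications}\label{sec5}

We first derive the regularly varying case from Theorem~\ref{main}. We then turn to irregular and cyclic covariances, and finish with the sharpness of the conditions.

\begin{corollary}\label{cor1}
Let Assumption~{\rm\ref{A}} hold, and let $B_j(x)=\|x\|^{-\alpha_j}L_j(\|x\|)$ for large $\|x\|$, where $\alpha_j>0$ and the $L_j$ are positive and slowly varying. Let $\alpha_*=\min_{v\in\cS}\langle\alpha,v\rangle$, and let $\cS_*$ be the set of minimisers. If \eqref{lrd} holds, in particular if $\alpha_*<d$, then $\Var(K_r-K_{r,\cS_*})=o(\Var K_r)$.
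\end{corollary}

\begin{proof}
All indices are strongly regular, so $\cR$ is finite. It contains $\cS_*$ because all $\alpha_j>0$. For $u\in\cS_*$ and $v\in\cS\setminus\cS_*$ we have $B^u>0$ and $B^v=o(B^u)$ at infinity. Hence $D_T(B^v)\le\eps D_T(B^u)+C_\eps|T|$, and $K_{r,\{v\}}$ is negligible by \eqref{low} and \eqref{lrd}. Theorem~\ref{main} gives the claim. If $\alpha_*<d$, then $B^u$ is not integrable, and \eqref{lrd} follows from \eqref{D} and \eqref{low}.
\end{proof}

Corollary~\ref{cor1} contains Theorem~3 of \citet{OO20}. If $\langle\alpha,u\rangle$ is less than both $d$ and $(\kappa+1)\min_j\alpha_j$ for some $u\in\cS\cap N_\kappa$, then $\cS_*\subset N_\kappa$, and one obtains Theorem~2 of \citet{OO18}. That theorem is stated with a non-strict second inequality, but its proof uses the strict one. In the case of equality a higher term may survive, as it does for $G=w_1+H_2(w_2)$, $\alpha_1=2\alpha_2<d$ and $L_j\to1$.

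For irregular spectra, condition \eqref{lrd} can be checked by \eqref{low} and the following estimate.

\begin{proposition}\label{prop}
Let Assumption~{\rm\ref{A}} hold, let $v\ne0$, and suppose that $v_j(d-1)>2d$ whenever $v_j\ne0$. Then
\[
D_{\Delta(r)}(B^v)\asymp r^d\int_0^rt^{d-1}\prod_{j=1}^m\Phi_j(1/t)^{v_j}\,dt .
\]
\end{proposition}

\begin{proof}
Put $\Pi(s)=\prod_j\Phi_j(s)^{v_j}$ and $I(r)=\int_{\|x\|\le r}\Pi(1/\|x\|)\,dx$. As $\Pi$ is non-decreasing, $I(r)\le I(Ar)\le A^dI(r)$ for $A\ge1$. By Lemma~\ref{lem3} there is $\Psi\in\cP$ with $\Psi\preceq CB^v$ and $\Psi(x)\ge\Pi(1/\|x\|)$. So \eqref{D} gives the lower bound.

For the upper bound, \eqref{Y} gives $|B_j(x)|\le C\sum_{l\ge0}2^{-l(d-1)/2}\Phi_j(2^l/\|x\|)$. Choose $\gamma>d$ less than all non-zero numbers $v_j(d-1)/2$. By H\"older's inequality, $|B_j(x)|^{v_j}\le C\sum_{l\ge0}2^{-l\gamma}\Phi_j(2^l/\|x\|)^{v_j}$. Multiplying these bounds, we get
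\[
|B^v(x)|\le C\sum_{l\ge0}(l+1)^m2^{-l\gamma}\,\Pi(2^l/\|x\|).
\]
The integral of $\Pi(2^l/\|x\|)$ over $\|x\|\le Cr$ equals $2^{ld}I(C2^{-l}r)\le C2^{ld}I(r)$. The resulting series converges because $\gamma>d$.
\end{proof}

\begin{corollary}\label{cor2}
Let $m=1$, $d\ge2$ and $B_1\to0$ at infinity. Then $\cR$ has at most two elements if $d\ge3$, and at most three if $d=2$. If $\kappa\notin E_d$, then $\cR=\{\kappa\}$, so under \eqref{lrd} the functional reduces to its term at the Hermite rank. If $\kappa(d-1)>2d$, then \eqref{lrd} is equivalent to $\int_1^\infty t^{d-1}\Phi_1(1/t)^\kappa dt=\infty$.
\end{corollary}

\begin{proof}
Only the least element of $\cS\setminus E_d$ can belong to $\cR\setminus E_d$, and all larger indices are redundant. If the integral diverges, \eqref{lrd} follows from Proposition~\ref{prop} and \eqref{low}. If it converges, then $\Var K_{r,\cR}=O(r^d)$, and \eqref{mainineq} with $\eps=1/2$ gives $\Var K_r=O(r^d)$.
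\end{proof}

\begin{example}
Let $d\ge2$, and let $\Phi_1$ have the masses $p_n=c\,2^{-n^2}$ at the points $b_n=2^{-n^3}$, $n\ge1$. For fixed $z>0$, \eqref{Y} gives $B_1(x)=p_n(Y_d(z)+o(1))$ at $\|x\|=z/b_n$. So $B_1$ changes sign infinitely often. As $p_n^\kappa b_n^{-d}\to\infty$, the integral in Corollary~\ref{cor2} diverges. Hence every functional with $\kappa(d-1)>2d$ reduces to its term at the Hermite rank, whether $\kappa$ is even or odd.
\end{example}

\begin{example}
Let $M_r$ be the volume of the set of $x\in\Delta(r)$ at which the Fisher--Snedecor field
\[
\frac{(\eta_1^2(x)+\dots+\eta_n^2(x))/n}{(\eta_{n+1}^2(x)+\dots+\eta_m^2(x))/(m-n)}
\]
exceeds a level $a>0$. The corresponding function $G$ is even in each variable. By \citet{LO}, there is $c>0$ such that $C_{2\mathbf i_j}=2c/n$ for $j\le n$ and $C_{2\mathbf i_j}=-2c/(m-n)$ for $j>n$. Hence $\cR=\{2\mathbf i_1,\dots,2\mathbf i_m\}$. If Assumption~\ref{A} holds and some $B_j\notin L_2(\R^d)$, then \eqref{lrd} holds and $M_r-\mathbf EM_r$ reduces to
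\[
\frac cn\sum_{j\le n}\int_{\Delta(r)}H_2(\eta_j(x))\,dx-\frac c{m-n}\sum_{j>n}\int_{\Delta(r)}H_2(\eta_j(x))\,dx .
\]
Now let $d\ge2$, let $\Delta$ be a ball, and let the components be independent with $B_j(x)=Y_d(\|x\|)$. By Theorem~2 of \citet{MN}, each of these integrals is asymptotically normal after standardisation. Hence so is $M_r$, as the simulations in Case~3 of \citet{OO18} suggested. This example needs only even degrees.
\end{example}

The next theorem shows that $E_d$ cannot be made smaller, that $\cR$ is optimal over the class of positive covariances, and that an infinite $\cR$ may be unavoidable.

\begin{theorem}\label{sharp}
Let $\Delta$ be the unit ball. In each of the following cases there is a field with independent components that satisfies Assumption~{\rm\ref{A}}, condition \eqref{lrd} and the stated relation.
\begin{itemize}
\item[\rm(a)] If $u_1\in E_d$ and $G=e_u+e_{u+\mathbf i_1}$, the relation is $\Var K_{r,\{u\}}=o(\Var K_r)$.
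\item[\rm(b)] If $G$ is arbitrary and $v$ belongs to the set $\cR$ that corresponds to positive covariances, the relation is $\Var K_{r,\{v\}}\ge c\,\Var K_r$. The covariances can be taken positive.
\item[\rm(c)] If $d\ge2$, $m=2$ and $G(w)=w_1g(w_2)$, where $g$ is not a polynomial, the relation is $\Var K_{r_k,\cA}=o(\Var K_{r_k})$ for all finite $\cA\subset\cS$, along one sequence $r_k\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
For the unit ball, $|\cK(\lambda)|^2\le C(1+\|\lambda\|)^{-d-1}$, and $\cK(\lambda)\ge|\Delta|/2$ for $\|\lambda\|\le1$.

(a) Take $\psi$ from Lemma~\ref{lem1}, put $\delta=1/(4|u|)$, and define
\begin{equation}\label{mix}
B_*(x)=\sum_{n\ge0}a_n\frac{\psi(2^{-n}\delta x)}{\psi(0)},\qquad\text{where}\quad\sum_{l\ge n}a_l=(n+1)^{-1/|u|}.
\end{equation}
This covariance tends to zero, its spectrum lies in $\|\lambda\|\le\delta$, and $B_*^{|u|}(x)\ge c/\log(2+\|x\|)$. Let $B_j=B_*$ for $j\ge2$. Let $B_1(x)=Y_d(\|x\|)$ if $d\ge2$, and $B_1(x)=B_*(x)\cos x$ if $d=1$.

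If $d=1$ or $u_1=1$, the spectral measure of $B^u$ vanishes on $\|\lambda\|\le1/2$. If $d=2$ and $u_1=3$, it has a bounded density there, because by \eqref{h} the density of $\sigma_1^{*3}$ is bounded on $\|\lambda\|\le3/4$. In all cases \eqref{D} gives $D_{\Delta(r)}(B^u)=O(r^d)$.

On the other hand, $B^{u+\mathbf i_1}$ is non-negative and non-integrable. This is clear for $d=1$. For $d\ge2$ it follows from $(u_1+1)(d-1)/2\le d$ and the standard asymptotics of Bessel functions. Hence $r^{-d}D_{\Delta(r)}(B^{u+\mathbf i_1})\to\infty$, which proves (a).

(b) The index $v$ is one of the finitely many minimal elements of $\cS$. Consider the closed convex cone generated by the vectors $u-v$, where $u$ runs over these elements. It does not meet the convex hull of $-\mathbf i_1,\dots,-\mathbf i_m$, since otherwise $v$ would be redundant. Strict separation gives $\alpha\in(0,\infty)^m$ with $\langle\alpha,u\rangle\ge\langle\alpha,v\rangle$ for all $u\in\cS$. Rescale $\alpha$ so that $\langle\alpha,v\rangle<d$, and take $B_j(x)=(1+\|x\|^2)^{-\alpha_j/2}$. Then $B^v$ is not integrable and $0<B^u\le B^v$ for all $u\in\cS$. Lemma~\ref{lem5} gives the claim.

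(c) The set $\mathcal N=\{n:C_{(1,n)}\ne0\}$ is infinite. Fix $n_0\in\mathcal N$, and choose $n_k\in\mathcal N$ with $n_k\ge k+3$ for $k\ge2$. We use spectral measures of the form
\[
\mu_1=\sum_{k\ge1}p_k\sigma_{kb_k},\qquad\mu_2=\sum_{k\ge1}p_k\sigma_{b_k},
\]
and call $k$ the level of a frequency drawn from the $k$th summand. By \eqref{D},
\[
r^{-2d}\,\Var K_r=\sum_{n\in\mathcal N}\frac{C_{(1,n)}^2}{n!}V_n(r),\qquad V_n(r)=\int|\cK(r\lambda)|^2(\mu_1*\mu_2^{*n})(d\lambda).
\]
In the notation of the proof of Lemma~\ref{lem2}, the event $\|k\theta_0+\theta_3+\dots+\theta_{n_k}\|\in[3/4,5/4]$ has positive probability. As in that proof, $\sigma_k*\sigma_1^{*n_k}$ is bounded below by a positive multiple of $U_{1/4}$. Keeping only the frequencies of level $k$ in $V_{n_k}$, we get
\begin{equation}\label{beta}
r^{-2d}\,\Var K_r\ge\beta_k(rb_k)^{-d}\qquad\text{for }rb_k\ge1,
\end{equation}
where $\beta_k\in(0,1]$ depends only on $d$, $g$, $k$ and $p_k$.

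Start with $p_2=1/4$ and define recursively
\[
A_k=k/\beta_k,\qquad\eps_k=A_k^{-d-1},\qquad p_{k+1}=\min(p_k/2,\eps_k),\qquad k\ge2 .
\]
Put $p_1=1-\sum_{k\ge2}p_k$ and $b_1=1$. Then choose $b_k\le\eps_kb_{k-1}$ so small that $t_k=1/((k+n_0)b_k)$ satisfies $t_k^d\,p_{k+1}^{n_0+1}\ge k$. The numbers $t_k$ increase to infinity. For $t_k\le r\le t_{k+1}$, the frequencies of level $k+1$ give $r^dV_{n_0}(r)\ge ct_k^d\,p_{k+1}^{n_0+1}\ge ck$. So \eqref{lrd} holds.

Let $r_k=A_k/b_k$. By \eqref{beta}, $r_k^{-2d}\,\Var K_{r_k}\ge k\eps_k$. It remains to show that $V_n(r_k)\le C\eps_k$ for $k>n$. Condition on the levels of the $n+1$ frequencies. There are three cases.

First, suppose that some level is less than $k$. That frequency is uniform on a sphere of radius $s\ge b_{k-1}$. Any ball of radius $t$ has $\sigma_s$-measure at most $C(t/s)^{d-1}$. Summing over dyadic shells, we obtain
\[
\sup_\lambda\int|\cK(r_k(\lambda+\xi))|^2\sigma_s(d\xi)\le C(r_ks)^{1-d}\le C\eps_k .
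\]
Second, suppose that all levels are at least $k$ and the frequency from $\mu_1$ has level $k$. Then the sum of the frequencies has norm at least $(k-n)b_k\ge b_k$, and the integrand is at most $CA_k^{-d-1}=C\eps_k$. Third, the frequency from $\mu_1$ may have a level greater than $k$. This has probability at most $2p_{k+1}\le2\eps_k$. The three bounds prove (c).
\end{proof}

\begin{remark}
For $d=3$, the convex combinations in Definition~\ref{red} cannot be extended to regular indices. Take independent components with $B_1(x)=\sin\|x\|/\|x\|$. Mixtures as in \eqref{mix}, with other weights, give positive covariances with $B_2\asymp(\|x\|\log\|x\|)^{-1}$ and $B_3^2\ge c/\log\log\|x\|$ at infinity. Let $G=e_{(3,0,0)}+e_{(0,3,0)}+e_{(2,1,2)}$. The first two terms contribute $O(r^3)$ to $\Var K_r$, while $B_1^2B_2B_3^2$ is non-negative and non-integrable. So the third term dominates, although $(2,1,2)>\frac23(3,0,0)+\frac13(0,3,0)$.
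\end{remark}

\begin{remark}
Condition \eqref{coh} cannot be dropped. Let $\xi_1,\xi_2$ be independent Gaussian fields with covariances $e^{-\|x\|^2}$ and $(1+\|x\|^2)^{-\alpha/2}$, where $0<2\alpha<d$. Put $\bm\eta=[\xi_1+\xi_2,\xi_1-\xi_2]'/\sqrt2$ and $G(\bm\eta)=\xi_1+H_2(\xi_2)$. Then \eqref{lrd} holds and $\cR=\{\mathbf i_1,\mathbf i_2\}$, but $K_{r,\cR}=\int_{\Delta(r)}\xi_1(x)\,dx$ is negligible.
\end{remark}

\section{Conclusions}\label{sec6}

Under Assumption~\ref{A}, long-range dependent functionals of isotropic vector Gaussian fields can be reduced without regular variation of the covariances. Their signs matter only at the exceptional degrees, which were determined exactly. Several questions remain open. One is to describe the limit laws of the retained terms for general spectra. Others are to treat fields whose coherence matrix degenerates, and to characterise the functions $G$ that admit a finite reduction for every field satisfying Assumption~\ref{A} and \eqref{lrd}.

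\begin{thebibliography}{99}
\bibitem[Arcones(1994)]{Ar} M.~A. Arcones. Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. \emph{Ann. Probab.} 22, 2242--2274, 1994.
\bibitem[Breuer and Major(1983)]{BM} P. Breuer and P. Major. Central limit theorems for non-linear functionals of Gaussian fields. \emph{J. Multivariate Anal.} 13, 425--441, 1983.
\bibitem[Dickson(1913)]{Di} L.~E. Dickson. Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors. \emph{Amer. J. Math.} 35, 413--422, 1913.
\bibitem[Dobrushin and Major(1979)]{DM} R.~L. Dobrushin and P. Major. Non-central limit theorems for non-linear functionals of Gaussian fields. \emph{Z. Wahrsch. Verw. Gebiete} 50, 27--52, 1979.
\bibitem[Gass(2025)]{Ga} L. Gass. Spectral criteria for the asymptotics of local functionals of Gaussian fields and their application to nodal volumes and critical points. arXiv:2501.07356, 2025.
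\bibitem[Grotto(2026)]{Gr} F. Grotto. The missing central limit theorems for local functionals of Berry's random wave model. arXiv:2606.06489, 2026.
\bibitem[Grotto et~al.(2024)]{GMT} F. Grotto, L. Maini and A.~P. Todino. Fluctuations of polyspectra in spherical and Euclidean random wave models. \emph{Electron. Commun. Probab.} 29, paper 9, 2024.
\bibitem[Ivanov and Leonenko(1989)]{IL} A.~V. Ivanov and N.~N. Leonenko. \emph{Statistical Analysis of Random Fields}. Kluwer, 1989.
\bibitem[Janson(1997)]{Ja} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem[Leonenko et~al.(2024)]{LMNP} N. Leonenko, L. Maini, I. Nourdin and F. Pistolato. Limit theorems for $p$-domain functionals of stationary Gaussian fields. arXiv:2402.16701, 2024.
\bibitem[Leonenko and Olenko(2014)]{LO} N. Leonenko and A. Olenko. Sojourn measures of Student and Fisher--Snedecor random fields. \emph{Bernoulli} 20, 1454--1483, 2014.
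\bibitem[Maini and Nourdin(2024)]{MN} L. Maini and I. Nourdin. Spectral central limit theorem for additive functionals of isotropic and stationary Gaussian fields. \emph{Ann. Probab.} 52, 737--763, 2024. Numbering as in arXiv:2206.14458.
\bibitem[Major(2019)]{Ma} P. Major. Non-central limit theorem for non-linear functionals of vector valued Gaussian stationary random fields. arXiv:1901.04086, 2019.
\bibitem[Olenko and Omari(2018)]{OO18} A. Olenko and D. Omari. Reduction principle for functionals of vector random fields. arXiv:1803.11271, 2018.
\bibitem[Olenko and Omari(2020)]{OO20} A. Olenko and D. Omari. Reduction principle for functionals of strong-weak dependent vector random fields. arXiv:2005.00188, 2020.
\bibitem[Taqqu(1975)]{T75} M.~S. Taqqu. Weak convergence to fractional Brownian motion and to the Rosenblatt process. \emph{Z. Wahrsch. Verw. Gebiete} 31, 287--302, 1975.
\end{thebibliography}
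\end{document}
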